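# Exact Sums of Squares Relaxations for Almost All Sparse Polynomials of High Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Fix the numbers of variables and terms, and choose exponents and coefficients uniformly at random. We prove that, with probability tending to one as the degree grows, a polynomial that is bounded below equals its infimum plus a sum of squares. For positive multiples of the pure powers $x_1^{2d},\dots,x_n^{2d}$ plus $t$ random terms, the failure probability is at most $\varepsilon$ once $\log d$ exceeds a polynomial in $n$, $t$ and $1/\varepsilon$. With these three parameters fixed, the squares need only $O(\log d)$ monomials. We also prove lower bounds of logarithmic type for the failure probability, when $n\ge2$ and $t$ is large enough, and for the typical number of monomials, when some term is not a square. The main tool is a deterministic flatness theorem: a well-conditioned nonnegative polynomial whose nonvertex exponents lie well inside its Newton polytope is a sum of squares, unless that polytope has small lattice width.

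**Key words.**
Sums of Squares, Sparse Polynomial, Semidefinite Relaxation, Newton Polytope, Lattice Width

## 1 Introduction

The sum of squares relaxation of the problem of minimizing a polynomial $f$ over $\mathbb R^n$ is
$$\text{maximize }\zeta\quad\text{subject to}\quad f-\zeta=\sum_i g_i^2. \tag{1}$$
Once a common support $\mathcal G$ of the $g_i$ is chosen, (1) is a semidefinite program with a matrix variable of order $|\mathcal G|$. We call the relaxation *exact* if $f-\inf f$ is a sum of squares. Its usefulness depends on whether it is exact and on how small $\mathcal G$ can be.

Kojima, Kim and Waki [11] studied the second question. They start from the integer points in half of the Newton polytope and delete points that no representation can use. They also found a limit of this method: if a polynomial of degree $2d$ contains a constant term and all pure powers $x_i^{2d}$, then none of the $\binom{n+d}{n}$ candidates is deleted [11, Proposition 5.1].

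We answer both questions for typical sparse polynomials of high degree. Our running example belongs to the case in which deletion achieves nothing:
$$f(x)=\sum_{i=1}^n b_ix_i^{2d}+\sum_{j=1}^t c_jx^{\alpha_j}. \tag{2}$$
Here $b_i\in[0,1]$, $c_j\in[-1,1]$ and $\alpha_j\in\{\alpha\in\mathbb Z_+^n:|\alpha|_1\le2d\}$ are independent and uniformly distributed. The decisive quantity is the *lattice width* of the Newton polytope $N$,
$$w(N)=\min_{u\in\mathbb Z^n\setminus\{0\}}\ \max_{\alpha,\beta\in N}\langle\alpha-\beta,u\rangle .$$
With $C$ an absolute constant, the results are as follows.

- **Flatness (Theorem 3.5).** A $K$-regular polynomial of degree $d$ with $w(N)\ge\exp(K^C)$ is a sum of squares on at most $\exp(K^C)+K^C\log d$ monomials. Regularity (Definition 3.1) requires at most $K$ terms, nonvertex exponents away from the boundary of $N$, vertex terms that are not too small, and either a positivity margin or quadratic growth from a zero.
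- **Exactness (Section 4).** If $\log d\ge(2nt/\varepsilon)^C$, then the relaxation of (2) is exact with probability at least $1-\varepsilon$, on a support of size $O_{n,t,\varepsilon}(\log d)$ determined by the exponents. Random coefficients alone suffice on every support that is wide and satisfies a separation condition. For fixed $n$ and $t$, exactness with probability tending to one also holds without the pure powers, conditionally on boundedness from below.
- **Limits (Section 5).** For fixed $n\ge2$ and fixed sufficiently large $t$, the relaxation of (2) fails with probability at least a negative power of $\log d$. For all fixed $n$ and $t$, with probability tending to one, $\Omega(\log d)$ monomials are necessary unless every term of $f$ is a square.

Parrilo and Sturmfels [16] observed exactness of (1) in experiments, but the structural results point the other way. In fixed degree at least four, sums of squares become rare among nonnegative polynomials as $n$ grows [3]. Only very special Newton polytopes make every nonnegative polynomial a sum of squares [4]. Volume estimates for some other Newton polytopes are given in [8, 21], and Rojas and Sethuraman [21] suggested that some polytopes may make semidefinite programming succeed on most inputs. General positive results change the problem, by adding terms of higher degree [10, 12] or by using constraints with multipliers of unspecified degree [15, 23]. Here neither $f$ nor its degree is changed.

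The closest earlier work concerns the substitution $x_i\mapsto x_i^k$. Reznick [20] characterized by mediated sets the simplicial arithmetic-geometric inequalities that are sums of squares; see also [9]. Powers and Reznick [18] proved that all of them become sums of squares for large $k$, whereas the Horn form never does. Thus width alone is not sufficient. Bodirsky, Kummer and Thom [5] related this substitution to semidefinite representability. They also noted that, when arbitrary rational exponents are allowed, no real linear functional separates a nonnegative polynomial from the squares. Our flatness theorem gives an exact and quantitative conclusion of this kind, on polytopes that need not be dilations. Sparse representations of univariate trinomials were studied in [2].

The proof uses arithmetic-geometric inequalities to move the exponents to a grid whose size does not depend on $d$. It then certifies the new polynomial on small cells by the S-lemma, and joins the certificates by a polynomial partition of unity. Freezing coefficients on cells is borrowed from the usual proof of Gårding's inequality, and local-global principles for sums of squares are due to Scheiderer [23]. All errors of our partition vanish to second order at the minimizer, which is why the representation is exact.

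Section 2 contains notation and two lemmas. Section 3 proves the flatness theorem, and Section 4 applies it to random polynomials. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation and symbols

We work with Laurent polynomials, viewed as functions on the torus $(\mathbb R\setminus\{0\})^n$. We write $p\preceq q$ if $q-p$ is a sum of squares, and $\pm p\preceq q$ if this holds for both $p$ and $-p$. The sum of the absolute values of the coefficients of $p$ is $\|p\|$. An exponent is *even* if it is twice an exponent. The Euclidean norm is $|\cdot|$ and its unit ball is $B$. The letter $C$ and implied constants denote absolute constants unless stated otherwise.

The vertices of the Newton polytope $N$ of a nonnegative $f$ are even and have positive coefficients. If $f=\sum g_i^2$, all exponents of the $g_i$ lie in $\frac12N$ [19]. Hence allowing Laurent polynomials does not change (1). A nonnegative Laurent polynomial in one variable is a sum of squares. The identity
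$$2(q_1q_2\pm p_1p_2)=(q_1+p_1)(q_2\pm p_2)+(q_1-p_1)(q_2\mp p_2)$$
shows that
$$\pm p_i\preceq q_i\ \text{ for all } i\quad\Longrightarrow\quad\pm\prod_ip_i\preceq\prod_iq_i. \tag{3}$$

We use four standard results.

- *John's theorem.* A convex body symmetric about $0$ has a linear image between $B$ and $\sqrt nB$.
- *Transference* [1]. The covering radius of a lattice in $\mathbb R^n$, times the length of a shortest nonzero dual vector, is at most $n$.
- *The S-lemma* [17]. If a quadratic polynomial $Q(q)$ is nonnegative for $|q-\omega|\le\rho$, where $\rho>0$, then $Q-\lambda(\rho^2-|q-\omega|^2)$ is nonnegative on $\mathbb R^n$ for some $\lambda\ge0$.
- *The maximal inequality.* Let $\psi$ be monotone on an interval, with total variation $T$. The points $s$ for which $|\psi(s')-\psi(s)|>\Gamma|s'-s|$ for some $s'$ form a set of measure at most $CT/\Gamma$.

### 2.2 Arithmetic-geometric inequalities with few squares

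Let $m$ be the least power of two with $m\ge n+2$, and put $m_0=2m^2$. The splitting step below is that of [18], combined with Cauchy's device of adjoining the mean as an extra point. Small mediated sets of rational points appear in [24].

**Lemma 2.1.** *Let $\gamma\in2\mathbb Z^n$ be a convex combination $\sum_j\lambda_j\gamma_j$ of points of $m_0\mathbb Z^n$. Then $x^\gamma\preceq\sum_j\lambda_jx^{\gamma_j}$. If the $\gamma_j$ are affinely independent and their coordinates are at most $d\ge2$ in absolute value, then $O(n^2\log(nd))$ binomial squares suffice.*

*Proof:* The extreme weight vectors with barycenter $\gamma$ have affinely independent supports, so it is enough to prove the second assertion.

Consider at most $m$ points $a_j\in m\mathbb Z^n$. For a probability vector $\mu$ whose barycenter $b(\mu)=\sum\mu_ja_j$ is integral, put
$$G(\mu)=\sum_j\mu_jx^{2a_j}-x^{2b(\mu)}.$$
If $2\mu=\mu'+\mu''$ and all three barycenters are integral, then
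$$2G(\mu)=G(\mu')+G(\mu'')+\bigl(x^{b(\mu')}-x^{b(\mu'')}\bigr)^2 .$$
If $m\mu$ is integral, repeated halving writes $G(\mu)$ with fewer than $m$ binomial squares. In general $\sum_j\lfloor2m\mu_j\rfloor\ge m$, so there is a probability vector $\mu'\le2\mu$ with $m\mu'$ integral. At the cost of $m$ squares we may therefore replace $\mu$ by $2\mu-\mu'$.

Start with $a_j=\gamma_j/2\in m^2\mathbb Z^n$ and $\mu=\lambda$. Each $b(\mu')$ lies in $m\mathbb Z^n$, so after $\log_2m$ replacements $b(\mu)\in m\mathbb Z^n$. By Cramer's rule the weights have a common denominator $Q\le n!(2d)^n$. Take the least $l$ with $2^l\ge\max(Q,m)$. Multiply the weights by $Q/2^l$, and give the remaining weight to the new point $b(\mu)$. This multiplies $G(\mu)$ by $Q/2^l$. Each further replacement halves the denominator $2^l$, until it equals $m$. The total number of squares is $O(ml)$. ∎

### 2.3 A polynomial partition of unity

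The proof of the next lemma follows the classical duality argument for Bernstein's weighted approximation problem; see [13]. Our weight has double zeros at $z=\pm1$.

**Lemma 2.2.** *Let $0<\tau\le1$ and $l\ge\max(1,\log(1/\tau))$, and let $M$ be even with $\log M\ge Cl/\tau$. Write $z=\pm e^{s/M}$ and $W=(z^M+z^{-M})/2=\cosh s$. There is a function $\phi:\mathbb R\to[0,1]$, zero outside $[-\tau,\tau]$, with $\sum_{j\in\mathbb Z}\phi(s-j\tau)=1$ and the following property. For each $\sigma=\pm1$ and $j\in\mathbb Z$, some Laurent polynomial $\kappa_{\sigma,j}$ satisfies*
$$0\le\kappa_{\sigma,j}(z)-\mathbf 1_{\sigma z>0}\,\phi(s-j\tau)\le e^{-l}(W-1)\qquad(z\ne0).$$

*Proof:* Let $p=\lceil C_1l\rceil$ with $C_1$ a large constant. Obtain $\phi$ by convolving the indicator of $[-\tau/2,\tau/2]$ with $p$ uniform densities on $[-\tau/(4p),\tau/(4p)]$. The function $\psi(s)=\phi(s-j\tau)$ is constant near $0$, and
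$$|\hat\psi(\xi)|\le\min\bigl(1,(4p/(\tau|\xi|))^p\bigr).$$
For $h\in\{1/M,2/M\}$ define
$$E(\zeta,s)=\frac{e^{\zeta s}-\cosh hs-(\zeta/h)\sinh hs}{\cosh s-1}.$$
If $|\operatorname{Re}\zeta|\le1/2$, the numerator has modulus at most $C(1+|\zeta|)^2s^2e^{|s|/2}$. Thus $E(\zeta,\cdot)\in C_0(\mathbb R)$, with norm $O((1+|\zeta|)^2)$. Since $\psi'(0)=0$, Fourier inversion gives
$$\psi_0(s):=\frac{\psi(s)-\psi(0)\cosh hs}{\cosh s-1}=\frac1{2\pi}\int\hat\psi(\xi)E(i\xi,s)\,d\xi .$$

Let $\mu$ be a signed measure of total variation one that annihilates $E(\nu/M,\cdot)$ for all integers $\nu\equiv hM\pmod 2$ with $|\nu|\le M/4$. Then
$$F(\zeta)=(\zeta+1)^{-2}\int E(\zeta,s)\,d\mu(s)$$
is holomorphic and bounded by a constant on $|\operatorname{Re}\zeta|<1/2$. The map $\tan(\pi\zeta/2)$ takes this strip onto the unit disc. It takes at least $M/5$ zeros of $F$ to points $a\in[-1/2,1/2]$, and it takes $i\xi$ to $ir$ with $r=\tanh(\pi\xi/2)$. Each Blaschke factor satisfies
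$$\Bigl|\frac{ir-a}{1-iar}\Bigr|^2=1-\frac{(1-r^2)(1-a^2)}{1+a^2r^2}\le1-\tfrac35e^{-\pi|\xi|}.$$
Hence $|F(i\xi)|\le C\exp(-Me^{-\pi|\xi|}/20)$.

Split the Fourier integral at $|\xi|=\xi_0=4ep/\tau$. We may assume $\log M\ge2\pi\xi_0$, and we get
$$\Bigl|\int\psi_0\,d\mu\Bigr|\le C\xi_0^3\bigl(e^{-p}+e^{-\sqrt M/20}\bigr)\le e^{-l}/4 .$$
By the Hahn–Banach theorem, $\psi_0$ is within $e^{-l}/2$ of a linear combination of the annihilated functions. So some Laurent polynomial $P_h$, all of whose exponents have the parity of $hM$, satisfies $|P_h-\psi|\le\frac12e^{-l}(W-1)$ for $z>0$. Take
$$\kappa_{\sigma,j}=\tfrac12(P_{2/M}+\sigma P_{1/M})+\tfrac12e^{-l}(W-1).\qquad ∎$$

## 3 Representation of a regular polynomial as a sum of squares

For real $p,q$ put
$$H(p,q)=\bigl(\operatorname{sgn}(p)\sqrt{|p|}-\operatorname{sgn}(q)\sqrt{|q|}\bigr)^2 .$$
Then $\sqrt H$ is a metric, $H(cp,cq)=|c|H(p,q)$, and $H(|p|,q)\le H(p,q)$ for $q\ge0$.

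**Definition 3.1.** Let $f=\sum_{\alpha\in\mathcal F}c_\alpha x^\alpha$ have an $n$-dimensional Newton polytope $N$ with vertex set $V$. We call $f$ *$K$-regular* if $|\mathcal F|\le K$ and there are a point $a$ of the torus and a number $r\in\{0,1\}$ such that

(a) $\alpha+K^{-1}(N-N)\subset N$ for every $\alpha\in\mathcal F\setminus V$;

(b) $|c_va^v|\ge e^{-K}\sum_\alpha|c_\alpha a^\alpha|$ for every $v\in V$;

(c) $rf(a)=0$, and $Kf(x)\ge\sum_\alpha|c_\alpha|H(x^\alpha,ra^\alpha)$ on the torus.

For $r=0$, condition (c) is the positivity margin $Kf\ge\sum|c_\alpha x^\alpha|$. For $r=1$, it says that $f$ vanishes at $a$ and grows quadratically as its terms move away from their values at $a$. The degree does not enter the definition.

### 3.1 Normalization

Until Theorem 3.5 we assume that $K$ exceeds a large absolute constant, that $f$ is $K$-regular of degree $d$, that $\mathcal F\ne V$, and that $w(N)\ge\exp(K^{42})$. Note that $n<K$. Let $L$ and $k$ be the least odd integers above $\exp(K^{12})$ and $\exp(K^{40})$, respectively, and put
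$$\delta=K^{-5},\qquad R=K^9,\qquad\tau=K^{-18},\qquad\theta=1/(kL^2).$$

Scale the variables and $f$ so that $a=\mathbf 1$ and $\|f\|=1$. Then $c_v\ge e^{-K}$ for $v\in V$. If $r=0$, let $\beta_*$ be any nonvertex exponent. If $r=1$, the negative coefficients sum to $-1/2$, and we choose a nonvertex exponent $\beta_*$ with $|c_{\beta_*}|\ge1/(2K)$. In that case the triangle inequality gives
$$\sum_\alpha|c_\alpha|H(x^\alpha,|x^{\beta_*}|)\le(2+4K)\sum_\alpha|c_\alpha|H(x^\alpha,1)\le K(2+4K)f. \tag{4}$$

Next we change coordinates in the space of exponents. This only relabels the monomials, which are now indexed by a lattice $\Lambda$. By John's theorem we may assume $B\subset N-N\subset\sqrt nB$. By transference, $\Lambda$ has covering radius at most $n^{3/2}/w(N)$. Choose lattice vectors within $2n^{3/2}/w(N)$ of $\theta e_1,\dots,\theta e_n$ whose classes form a basis of $\Lambda/2\Lambda$. A further linear map, which changes lengths by a factor of at most two, takes them to $\theta e_1,\dots,\theta e_n$.

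Put $z_i=x^{\theta e_i}$. The map $x\mapsto z$ is a bijection of the torus. Since $kL$ is odd, $L^{-1}\{0,1\}^n$ meets every class of $\Lambda/2\Lambda$.

Multiply $f$ by an even monomial so that $|\beta_*|\le1/L$. This preserves the inequality between the two ends of (4), and it preserves (c) when $r=0$. We now have
$$\tfrac1{4K}B\subset N\subset KB,\qquad\alpha+\tfrac1{2K}B\subset N\quad(\alpha\in\mathcal F\setminus V). \tag{5}$$
In particular $\mathcal F\setminus V\subset(1-\delta)N$, and $\lambda N+\frac{\lambda'}{4K}B\subset(\lambda+\lambda')N$ for $\lambda,\lambda'\ge0$.

Define $u=u(x)$ by $|x^\alpha|=e^{\langle\alpha,u\rangle}$, and let $\Omega=\{x:|u|_\infty\le2R\}$. On $\Omega$ we have $|\langle\alpha,u\rangle|\le K^{11}$ for $\alpha\in N$. We call an error *negligible* if its absolute value is at most $e^{O(K^{11})}L^{-1}|u|^2$ there.

For a polynomial $p$ given as a list of terms $p_\alpha x^\alpha$, with like terms not combined, put
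$$D_p(x)=\sum|p_\alpha|H(x^\alpha,r).$$
Some vertex has $\langle v,u\rangle\ge|u|/(4K)$, which gives the first inequality in
$$D_f\ge\frac{e^{-K}|u|^2}{64K^2},\qquad f\ge K^{-3}D_f\qquad\text{on }\Omega. \tag{6}$$
The second follows from (c) if $r=0$. If $r=1$, it follows from the first and (4), because $H(|x^{\beta_*}|,1)$ is negligible.

### 3.2 Phase 1: moving the exponents to a grid

**Lemma 3.2.** *There are Laurent polynomials $g=\sum g_\alpha x^\alpha$ and $A=\sum_{v\in V}\tilde\lambda_vx^{\tilde v}-1$ with the following properties.*

(i) *$f-g-e^{-2K}A$ is a sum of squares on a set of at most $K^4\log d$ monomials, which depends only on $\mathcal F$, $K$ and $\beta_*$.*

(ii) *The points $\tilde v$ lie in $N\cap m_0L^{-1}\mathbb Z^n$, and their convex hull $\tilde N$ contains $(1-\delta/6)N$. Also $\tilde\lambda_v\ge K^{-4}$, $\sum\tilde\lambda_v=1$ and $\sum\tilde\lambda_v\tilde v=0$.*

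(iii) *The exponents of $g$ lie in $(1-3\delta/4)N\cap L^{-1}\mathbb Z^n$. Moreover $\sum|g_\alpha|\le13$, $rg(\mathbf 1)=0$, and*
$$g\ge K^{-4}D_g+e^{-2K}|u|^2\quad\text{on }\Omega. \tag{7}$$

*Proof:* Call $m_0L^{-1}\mathbb Z^n\subset m_0\Lambda$ the grid. Its cubes have diameter at most $K^3/L$.

*Setting aside $A$.* Let $\tilde v$ be a grid point nearest to $(1-\delta/8)v$. Comparing support functions and using (5) gives $(1-\delta/6)N\subset\tilde N\subset N$. If $\bar v$ is the mean of the $\tilde v$, then $-\bar v/(8K^2)\in\tilde N$. Writing $0$ as a convex combination of these two points gives weights $\tilde\lambda$ as in (ii).

The even point $2\tilde v-v$ lies in $\tilde N$. Write it as $\sum_{v_1}\Pi_{vv_1}\tilde v_1$, where $\Pi$ is a stochastic matrix whose rows have affinely independent supports. By Lemma 2.1,
$$x^v\succeq2x^{\tilde v}-x^{2\tilde v-v}\succeq2x^{\tilde v}-\sum_{v_1}\Pi_{vv_1}x^{\tilde v_1}.$$
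The row vector $\lambda=\tilde\lambda(2I-\Pi)^{-1}=\frac12\tilde\lambda\sum_{j\ge0}(\Pi/2)^j$ is a probability vector with $\sum\lambda_vv=0$, and
$$A_0:=\sum_v\lambda_vx^v-1\succeq A .$$
Write $s_v=\langle v,u\rangle$. Since $e^s-1-s\le C(H(e^s,r)+s^2)$, (6) gives
$$0\le A_0=\sum_v\lambda_v(e^{s_v}-1-s_v)\le K^5e^KD_f .$$
Put $f_1=f-e^{-2K}A_0$. Its vertex coefficients $c_v'$ lie in $[c_v/2,c_v]$, and $f-f_1\le K^{-4}D_f$ on $\Omega$.

*Moving the vertices inward.* Let $v'$ be a grid point nearest to $(1-\delta)v$, and put
$$f_2=f_1-\sum_vc_v'x^v(1-x^{v'-v})^2\preceq f_1 .$$
This replaces $x^v$ by $2x^{v'}-x^{2v'-v}$. We claim that
$$CK^3f_2\ge D_{f_2},\qquad f_2\ge K^{-6}e^{-K}|u|^2\qquad\text{on }\Omega. \tag{8}$$

Suppose first that $|u|\le16K^2$, so that $|s_v|\le16K^3$. For all $s$ we have $s^2e^s\le(2+|s|)^2H(e^s,r)$. Up to a negligible error,
$$x^v(1-x^{v'-v})^2\le4\delta^2s_v^2e^{s_v}\le CK^{-4}H(x^v,r).$$
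By (6), $f_2\ge\frac12K^{-3}D_f$. Also $H(e^{(1-j\delta)s_v},r)\le2H(e^{s_v},r)$ for $j=1,2$, and the new constant term contributes $e^{-2K}H(1,r)\le D_f$. Hence $D_{f_2}\le CD_f$, and (8) holds.

Suppose now that $|u|\ge16K^2$. Let $Y=\sum c_v'x^{v'}$ and $T=\exp(\max_vs_v-|u|/(4K))\ge1$. The term with the largest $s_v$ shows that
$$Y\ge\tfrac14e^{-K+|u|/(8K)}T\ge\tfrac14e^KT .$$
On $\Omega$ we have $x^{2v'-v}\le\frac32(x^{v'}+1)$. By (5), the terms that do not come from vertices have total absolute value at most $2T$. Thus $f_2\ge Y/4$ and $D_{f_2}\le CY$, and (8) holds again.

*Rounding.* Let $\gamma$ be even. Applying Lemma 2.1 to affinely independent corners of a grid cube containing $\gamma$ gives $x^\gamma\preceq U_\gamma^+$. With $\gamma_0$ a grid point nearest to $\gamma$, put
$$U_\gamma^-=2x^{\gamma_0}-U^+_{2\gamma_0-\gamma}\preceq x^\gamma .$$
The coefficients of each $U_\gamma^\pm$ sum to one and have barycenter $\gamma$. By Taylor's formula, $U_\gamma^\pm-x^\gamma$ is negligible for $\gamma\in N$.

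For a term $cx^\alpha$ of $f_2$, choose $b\in L^{-1}\{0,1\}^n$ with $\gamma=\alpha-b$ even, and let $\varsigma=\operatorname{sgn}c$. Then
$$cx^\alpha\succeq\tfrac{|c|}4\bigl[(1+\varsigma x^b)^2U_\gamma^--(1-\varsigma x^b)^2U_\gamma^+\bigr],$$
and the difference is negligible. Let $g$ be the sum of the right-hand sides.

The terms replacing $cx^\alpha$ have total absolute coefficient at most $4|c|$. Their exponents $\alpha'$ are within $K^4/L$ of $\alpha$, and each is even or congruent to $\alpha$ modulo $2\Lambda$. Up to negligible errors, therefore, $H(x^{\alpha'},r)\le2H(x^\alpha,r)$ and $D_g\le8D_{f_2}$. So (8) implies (7). No step changes the value at $\mathbf 1$, and the rest of (iii) follows from (5).

Finally, we used Lemma 2.1 $O(K)$ times, on points whose original coordinates are at most $d$ in absolute value. These points depend only on $\mathcal F$, $K$ and $\beta_*$. Since $d\ge w(N)\ge n$, we obtain (i). ∎

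### 3.3 Phase 2: certificates on cells

A *cell* is given by $\sigma\in\{\pm1\}^n$ and $\omega\in\tau\mathbb Z^n$ with $|\omega|_\infty\le R$. It consists of the points with $\sigma_iz_i>0$ and $|u_i-\omega_i|\le\tau$ for all $i$. For a given cell put $y_i=\sigma_iz_i^k$, which equals $e^{u_i/L^2}$ on the orthant containing the cell.

**Lemma 3.3.** *For every cell there is an identity*
$$g=\sum_\nu S_\nu^2\prod_{i=1}^nh_{\nu i}(y_i).$$
*Here the $S_\nu$ are Laurent polynomials in $z$, the exponents of $S_\nu^2$ lie in $(1-\delta/2)N$, and $\sum_\nu\|S_\nu^2\|\le\exp(K^{13})$. Each $h_{\nu i}$ is a polynomial of degree at most three, nonnegative on the cell, with $\|h_{\nu i}\|\le1$.*

*Proof:* For $\beta\in L^{-2}\mathbb Z^n$ let $X_\beta=\prod_iy_i^{L^2\beta_i}=\pm x^\beta$, and let $q_i=L^2(y_i-1)$. Write $p\le_*p'$ if $p'-p$ is a sum of products $S^2X_\beta h(y_i)$, where $h$ has degree at most two and is nonnegative on the cell. We prove $g\ge_*0$, and check exponents and norms at the end.

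Join $0$ to $\beta$ by a coordinatewise monotone path in $L^{-2}\mathbb Z^n$ that stays within $L^{-2}$ of the segment $[0,\beta]$ in each coordinate. Each step multiplies the monomial by some $y_i^{\pm1}$, and the maxima and minima over the cell multiply accordingly. Telescoping along the path gives
$$e^{\langle\beta,\omega\rangle-\tau|\beta|_1}\le_*X_\beta\le_*e^{\langle\beta,\omega\rangle+\tau|\beta|_1}, \tag{9}$$
$$X_\beta-1=\sum_i\beta_iq_iY_{\beta,i}, \tag{10}$$
where $Y_{\beta,i}$ is an average of monomials $X_{\beta'}$ on the path.

For an exponent $\alpha$ of $g$, put $p_\alpha=L(X_{\alpha/L}-1)$. Then
$$X_\alpha=1+p_\alpha+\Psi_\alpha p_\alpha^2,\qquad\Psi_\alpha=L^{-2}\sum_{j=0}^{L-2}(L-1-j)X_{j\alpha/L}.$$
Writing $Y_i=Y_{\alpha/L,i}$, we have
$$p_\alpha-\langle\alpha,q\rangle=\sum_i\alpha_iq_i(Y_i-1),\qquad p_\alpha^2-\langle\alpha,q\rangle^2=\sum_{i,j}\alpha_i\alpha_jq_iq_j(Y_iY_j-1).$$
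Apply (10) to the monomials of $Y_i$ in the first identity, and then use (9). Both differences take the form $\sum q_iq_jE_{ij}$ with $\pm E_{ij}\le_*\eta$, where $\eta=K^{O(1)}/L$. Since
$$2\eta(q_i^2+q_j^2)+4Eq_iq_j=(\eta+E)(q_i+q_j)^2+(\eta-E)(q_i-q_j)^2,$$
it follows that
$$\pm(p_\alpha-\langle\alpha,q\rangle)\le_*n\eta|q|^2,\qquad\pm(p_\alpha^2-\langle\alpha,q\rangle^2)\le_*n\eta|q|^2. \tag{11}$$

If $r=0$, we simply write $g=\sum\pm|g_\alpha|X_\alpha$. If $r=1$, then $g$ has a local minimum with value zero at $\mathbf 1$, so $\sum g_\alpha=0$ and $\sum g_\alpha\alpha=0$. Letting $J$ index the terms with $x^\alpha=-X_\alpha$, we get
$$g=\sum_\alpha g_\alpha\Psi_\alpha p_\alpha^2-2\sum_{\alpha\in J}g_\alpha X_\alpha+\sum_\alpha g_\alpha(p_\alpha-\langle\alpha,q\rangle).$$
In both cases $g=\sum_j\varsigma_j\Phi_jp_j^2+E_0$. Here $\varsigma_j=\pm1$, each $\Phi_j$ is a positive combination of monomials $X_\beta$, each $p_j$ is $1$ or some $p_\alpha$, and $E_0$ is zero or the last sum above. Let $\ell_j(q)$ be $1$ or $\langle\alpha,q\rangle$ accordingly, and let $\Phi_j^0$ be the value of $\Phi_j$ at the center of the cell.

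By (9), $\pm(\Phi_j-\Phi_j^0)\le_*K^{-16}\Phi_j^0$. Together with (11) this gives
$$g\ge_*Q(q):=\sum_j(\varsigma_j-K^{-16})\Phi_j^0\ell_j(q)^2-e^{-3K}|q|^2 .$$

We claim that the quadratic polynomial $Q$ is nonnegative for $|q-\omega|\le K^{-17}$. Such a $q$ comes from a point of $\Omega$ in the orthant of the cell, with $|u-\omega|\le2K^{-17}$ and $|q|\le2|u|$. At this point $\Phi_j=(1+O(K^{-16}))\Phi_j^0$, while $E_0$ and $p_j^2-\ell_j^2$ are negligible. With $s=\langle\alpha,u\rangle$ we have $p_\alpha\ge s$, so
$$\Psi_\alpha p_\alpha^2\le e^s-1-s\le C(1+|s|)H(e^s,1).$$
Also $X_\alpha\le H(x^\alpha,r)$ if $r=0$ or $\alpha\in J$. Hence $\sum_j\Phi_jp_j^2\le CK^{11}D_g$, and (7) yields
$$Q(q)\ge g-CK^{-5}D_g-5e^{-3K}|u|^2\ge0 .$$

By the S-lemma,
$$Q=Q_0+\lambda\sum_i\bigl(K^{-34}/n-(q_i-\omega_i)^2\bigr),$$
where $Q_0$ is a sum of squares of affine functions of $q$, and $0\le\lambda\le K^{34}Q(\omega)$. On the cell $|q_i-\omega_i|\le2\tau$, so each summand is nonnegative there. Thus $g\ge_*0$.

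In every product $S^2X_\beta h$ that we used, the exponents of $S$ have length at most $K^2/L$, and $\beta$ is within $K^2/L$ of $(1-3\delta/4)N$. There are $L^{O(1)}$ products, and their factors have norm $L^{O(1)}$. Write $X_\beta$ as a monomial square times a product of distinct $y_i$, and normalize the univariate factors. This gives the required identity. ∎

### 3.4 Phase 3: joining the certificates

**Lemma 3.4.** *$g+e^{-2K}A$ is a sum of squares of Laurent polynomials in $z$.*

*Proof:* In this proof $\preceq$ refers to Laurent polynomials in $z$. Choose an even $M$ with $K^{-7}\le M\theta\le2K^{-7}$. Apply Lemma 2.2 with $M\theta\tau\ge K^{-25}$ in place of $\tau$ and with $l=K^{14}$. This is allowed because $\log M\ge K^{40}$. Put
$$W_i=W(z_i),\qquad Z=\sum_i(W_i-1)\prod_jW_j^2,\qquad\eta=e^{-K^{14}}.$$

Fix a cell, let $\kappa_i=\kappa_{\sigma_i,\omega_i/\tau}(z_i)$, and let $h_i=h_{\nu i}(y_i)$ come from Lemma 3.3. Then $0\le\kappa_i\le W_i$ and $|h_i|\le2W_i$. Since $h_i\ge0$ on the cell,
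$$0\le\kappa_ih_i+2\eta(W_i-1)W_i\le3W_i^2\qquad(z_i\ne0).$$
These inequalities are univariate, so the product over $i$ of the middle expressions is a sum of squares. Telescoping its difference from $\prod\kappa_ih_i$ and using (3) gives $\prod_i\kappa_ih_i\succeq-3^n\eta Z$. Therefore
$$g\prod_i\kappa_i\succeq-3^n\eta Z\sum_\nu S_\nu^2. \tag{12}$$

The sum of $\prod_i\kappa_i$ over all cells is $\prod_iT_i$, where
$$T_i=\sum_{\sigma=\pm1}\ \sum_{|j|\tau\le R}\kappa_{\sigma,j}(z_i).$$
The corresponding translates of $\phi$ sum to one for $|u_i|\le R-\tau$. For larger $|u_i|$ we have $W_i\ge\cosh(K^2-1)$. Hence $|1-T_i|\le e^{-K^2/2}(W_i-1)$ and $0\le T_i\le W_i$ everywhere. Telescoping again gives
$$\pm\Bigl(1-\prod_iT_i\Bigr)\preceq e^{-K^2/2}Z. \tag{13}$$

For $\beta\in\theta\mathbb Z^n$ there is $b\in\theta\{0,1\}^n$ with $\beta\pm b$ even, and then
$$\pm x^\beta\preceq\tfrac12(x^{\beta+b}+x^{\beta-b}). \tag{14}$$
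Thus $\pm g\preceq\hat g$ for some $\hat g$ with $\|\hat g\|\le13$ and exponents in $(1-\delta/2)N$. Combine this with (13) by (3), and add (12) over the at most $\exp(K^2)$ cells. We obtain
$$g\succeq-ZE=-\sum_i(W_i-1)E',\qquad E'=E\prod_jW_j^2, \tag{15}$$
where $\|E\|\le e^{-K^2/3}$ and the exponents of $E$ lie in $(1-\delta/2)N$. Then $\|E'\|\le e^{-K^2/3}$, and by (5) the exponents of $E'$ lie in $(1-\delta/4)N$.

It remains to show that, for every $\beta\in(1-\delta/4)N\cap\theta\mathbb Z^n$,
$$\pm(W_i-1)x^\beta\preceq K^7A. \tag{16}$$
Indeed, $A\succeq0$ by Lemma 2.1 and $nK^7e^{-K^2/3}\le e^{-2K}$, so (15) and (16) prove the lemma.

By (14) and Lemma 2.1, $\pm x^\beta$ is dominated by an average of monomials $x^\gamma$ with $\gamma\in m_0\theta\mathbb Z^n$ and $|\gamma-\beta|\le K^4\theta$. Since $W_i-1\succeq0$, it suffices to bound $(W_i-1)x^\gamma$. The even points $\gamma\pm M\theta e_i$ and the point $-\gamma/(K^3-1)$ lie in $\tilde N$. Lemma 2.1 therefore gives two arithmetic-geometric inequalities
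$$W_ix^\gamma\preceq\sum_v\mu_v'x^{\tilde v},\qquad1\preceq K^{-3}x^\gamma+\sum_v\mu_v''x^{\tilde v}.$$
The vector $\mu=K^{-3}\mu'+\mu''$ is a probability vector with barycenter $0$, and
$$K^{-3}(W_i-1)x^\gamma\preceq\sum_v\mu_vx^{\tilde v}-1\preceq K^4A .$$
The last step is Lemma 2.1 for the weights $(K^4\tilde\lambda-\mu)/(K^4-1)$. This proves (16). ∎

The three phases together give the flatness theorem.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Let $K\ge2$, and let $f$ be a $K$-regular polynomial of degree $d$ with support $\mathcal F$ and Newton polytope $N$. If $w(N)\ge\exp(K^C)$, then $f$ is a sum of squares of polynomials with a common support $\mathcal G$, which depends only on $\mathcal F$ and $K$ and satisfies*
$$|\mathcal G|\le\exp(K^C)+K^C\log d .$$

*Proof:* Regularity is preserved when $K$ increases, so we may assume that $K$ is large. If $\mathcal F=V$, every term is a square. Otherwise Lemmas 3.2 and 3.4 show that $f$ is a sum of squares. The squares from Lemma 3.4 have exponents in $\frac12N\cap\theta\mathbb Z^n$, a set of at most $(3K/\theta)^n\le\exp(2K^{41})$ points. Add the monomials from Lemma 3.2(i), undo the normalization, and take the union over the at most $K$ choices of $\beta_*$. ∎

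## 4 Exactness of the relaxation

### 4.1 Random coefficients on a given support

Let $\mathcal F\subset\mathbb Z_+^n\setminus\{0\}$ be finite, $N_0=\operatorname{conv}\mathcal F$ and $N=\operatorname{conv}(\mathcal F\cup\{0\})$. For $\Delta\ge1$, call $\mathcal F$ *$\Delta$-separated* if, for every $\alpha\in\mathcal F$, each of the sets
$$\operatorname{conv}(\mathcal F\setminus\{\alpha\}),\qquad\operatorname{conv}\bigl(\{0\}\cup(\mathcal F\setminus\{\alpha\})\bigr)$$
either contains $\alpha+\Delta^{-1}(N-N)$ or is disjoint from it.

A polynomial with support $\mathcal F$ can be bounded below only if the nonzero vertices of $N$ are even and have positive coefficients. We show that random magnitudes then give regularity. The last part of the proof is a continuous version of the isolation lemma [14], and a quantitative form of generic quadratic growth [6].

**Theorem 4.1.** *Let $\mathcal F$ be $\Delta$-separated, with $t$ points of degree at most $d$, and suppose that the vertices of $N$ are even. Let $0<\varepsilon<1$ and $K_0=(t\Delta/\varepsilon)^C$, and suppose that $w(N_0)\ge\exp K_0$. Prescribe any signs for the $c_\alpha$ that are positive at the nonzero vertices of $N$, and let the $|c_\alpha|$ be independent and uniform on $[0,1]$. Put $f=\sum_{\alpha\in\mathcal F}c_\alpha x^\alpha$.*

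*Then, with probability at least $1-\varepsilon$, $f-\inf f$ is a sum of squares on a set of at most $\exp K_0+K_0\log d$ monomials that does not depend on the coefficients.*

*Proof:* The width assumption implies that $N_0$ has dimension $n$, so $t\ge2$. Also $w(N)\ge w(N_0)$. By Theorem 3.5, applied to the supports $\mathcal F$ and $\mathcal F\cup\{0\}$, it suffices to show that $f-\inf f$ is $(t\Delta/\varepsilon)^{O(1)}$-regular with probability at least $1-\varepsilon$. Condition (a) follows from separation.

Write $u_i=\log|x_i|$ and $\|u\|_N=\max_{\beta\in N-N}\langle\beta,u\rangle$. Then $|\langle\alpha,u\rangle|\le\|u\|_N$ for $\alpha\in\mathcal F$. Comparison with the dominant vertex monomial gives the following fact.

(∗) Suppose that a polynomial with support $\mathcal F$ or $\mathcal F\cup\{0\}$ has even vertices with coefficients at least $b>0$, and that its other coefficients lie in $[-1,1]$. Then it is positive wherever $\|u\|_N>\Delta\log(t/b)$.

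Put $\eta=\varepsilon/(6t)$ and $\lambda=\Delta\log(t/\eta)$. Let $\mathcal C$ be the convex cone of coefficient vectors of nonnegative polynomials supported in $\mathcal F$. Let $e_\alpha$ denote the unit coefficient vectors, and let $e_V$ be their sum over the vertices of $N_0$. We discard three events:

- some $|c_\alpha|<2\eta$;
- $c\in\mathcal C$, but some $c\pm\eta e_\alpha\notin\mathcal C$;
- $c\notin\mathcal C$, but $c+\eta e_V\in\mathcal C$.

Each coordinate line meets $\mathcal C$ in an interval. The events therefore have probabilities at most $2t\eta$, $2t\eta$ and $t\eta$; for the third, add the unit vectors one at a time.

If $c\in\mathcal C$, then $\inf f=0$ and $f\ge\eta|x^\alpha|$ for every $\alpha\in\mathcal F$. So $f$ is regular with $r=0$ and $a=\mathbf 1$.

Let $c\notin\mathcal C$, and put $\varphi=-\inf f>0$. Applying (∗) to $f+1$ gives $\varphi\le te^\lambda$. We claim that $\varphi\ge\eta e^{-\lambda}$.

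Suppose that some vertex $v$ of $N_0$ is not even or has a negative coefficient. Separation gives $u$ with $\|u\|_N=\lambda$ and $\langle v-\alpha,u\rangle\ge\lambda/\Delta$ for all other $\alpha\in\mathcal F$. In a suitable orthant, $f\le-\eta e^{\langle v,u\rangle}\le-\eta e^{-\lambda}$. If there is no such vertex, take a point of the torus where the polynomial with coefficients $c+\eta e_V$ is negative. There $\|u\|_N\le\lambda$ by (∗), and again $f\le-\eta e^{-\lambda}$. This proves the claim.

Applying (∗) to $f+\varphi/2$ now shows that $f$ attains its infimum at a point $a$ of the torus with
$$e^{-\lambda'}\le|a^\alpha|\le e^{\lambda'}\quad(\alpha\in\mathcal F),\qquad\lambda'=\Delta\log(2te^\lambda/\eta).$$
Thus $f+\varphi$ satisfies (b) with $K=O(\lambda')$.

To prove (c), fix all coefficients except $s=c_\alpha$. The function $\varphi(s)=-\inf f$ is convex, and by (∗) it is finite on the open half-line of the prescribed sign. It is differentiable almost everywhere. At such a value of $s$, with $a$ as above, $\varphi'(s)=-a^\alpha$. Using right derivatives, define
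$$\psi=\operatorname{sgn}(\varphi')\,\min\bigl(\log^+(e^{\lambda'+1}|\varphi'|),\ 2\lambda'+2\bigr).$$
This function is monotone, with variation at most $4\lambda'+4$. Put $\Gamma=C\lambda'/\eta$. By the maximal inequality, after discarding an event of probability $\eta$ for each $\alpha$, we have $|\psi(s+y)-\psi(s)|\le\Gamma|y|$ for $|y|\le1/(2\Gamma)$.

Since $1\le|\psi(s)|\le2\lambda'+1$, it follows that $|\varphi'(s+y)-\varphi'(s)|\le2\Gamma|y||a^\alpha|$ in this range. Hence, for every $x$,
$$-f(x)-yx^\alpha\le\varphi(s+y)\le\varphi(s)-ya^\alpha+\Gamma y^2|a^\alpha| .$$
Taking $y=(a^\alpha-x^\alpha)/\bigl(2\Gamma(|x^\alpha|+|a^\alpha|)\bigr)$ gives
$$f(x)+\varphi\ge\frac{(x^\alpha-a^\alpha)^2}{4\Gamma(|x^\alpha|+|a^\alpha|)}\ge\frac{H(x^\alpha,a^\alpha)}{8\Gamma}.$$
The constant term contributes $H(1,1)=0$, so (c) holds with $r=1$ and $K=8\Gamma t$. The discarded events have total probability at most $6t\eta=\varepsilon$. ∎

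### 4.2 Random supports

**Theorem 4.2.** *Let $n,t\ge1$, $0<\varepsilon<1$ and $K_1=(2nt/\varepsilon)^C$, and suppose that $\log d\ge K_1$. With probability at least $1-\varepsilon$, the polynomial (2) has a representation $f-\inf f=\sum_ig_i^2$ on a support $\mathcal G$ that depends only on $\varepsilon$ and the exponents, and*
$$|\mathcal G|\le\exp K_1+K_1\log d .$$

*Proof:* Put $\Delta=100tn^2/\varepsilon$ and $p=\lceil4d/\Delta\rceil$. Let $U$ be the $\ell_1$-ball of radius $p$, which contains $\Delta^{-1}(N-N)$.

Fix a compact convex set $P$, and let $\alpha$ be a random exponent. On each line in direction $e_i$, at most $p$ integer points satisfy $\alpha\in P$ and $\alpha+pe_i\notin P$. The number of such lines through possible exponents, divided by the number of possible exponents, is $n/(n+2d)$. The same holds for $-e_i$, so
$$\Pr(\alpha\in P,\ \alpha+U\not\subset P)\le n^2p/d .$$
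Apply this also to $P+U$, and note that $\alpha+U\subset P+U$ implies $\alpha\in P$. We find that $P$ contains or misses $\alpha+U$, except with probability at most $2n^2p/d\le10n^2/\Delta$.

For each $\alpha_j$, use this bound for the two hulls in the definition of separation and for the simplex $\operatorname{conv}(0,2de_1,\dots,2de_n)$. Require also that the $\alpha_j$ be distinct. The total exceptional probability is at most $30tn^2/\Delta+t^2/d\le\varepsilon/2$.

Outside this event, $p\le|\alpha_j|_1\le2d-p$ for every $j$. The pure powers then satisfy the separation condition too, as their nonzero coordinates show. In an integer direction with two unequal coordinates, $N_0$ has width at least $2d$. In any other nonzero integer direction it has width at least $p$. Theorem 4.1 now applies with $\varepsilon/2$. ∎

**Corollary 4.3.** *Fix $n$ and $t$, and let $f=\sum_{j=1}^tc_jx^{\alpha_j}$ be as in (2) without the pure powers. As $d\to\infty$,*
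$$\Pr(f-\inf f\text{ is a sum of squares}\mid\inf f>-\infty)\to1,$$
$$\Pr(f\text{ is a sum of squares}\mid f\ge0)\to1 .$$

*Proof:* With probability bounded away from zero, all terms are squares. So it suffices to show that the probability that $f$ is bounded below with an inexact relaxation tends to zero.

If $t\le n$, the exponents are linearly independent with probability tending to one. They are then all vertices of $N$, and boundedness from below makes every term a square. If $t>n$, the preceding proof gives $\Delta$-separation outside an event of probability $O_{n,t}(1/\Delta)+o(1)$. The hull of the first $n+1$ exponents, divided by $2d$, converges in law to an almost surely nondegenerate simplex. Hence $w(N_0)\to\infty$ in probability. Apply Theorem 4.1 conditionally on the exponents and signs, and then let $\Delta\to\infty$ and $\varepsilon\to0$. ∎

## 5 Some limits on exactness and on the size of the support

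In this section $n$ and $t$ are fixed, and all constants may depend on them. Theorem 4.2 bounds the failure probability by a negative power of $\log d$. We show that no faster type of decay is possible. The obstruction is Motzkin's polynomial, placed near a point as in Scheiderer's local argument [22].

**Proposition 5.1.** *Let $n\ge2$, $J=\binom{n+7}{7}$ and $t\ge7n+8+J$. For some $c>0$ and all large $d$, the relaxation of (2) is inexact with probability at least $c(\log d)^{-54J}$. Moreover, for arbitrarily large $K$ there are $K$-regular polynomials in $n$ variables with $w(N)\ge\exp(cK^{1/48})$ that are not sums of squares.*

*Proof:* The polynomial $P(u)=u_1^4u_2^2+u_1^2u_2^4-3u_1^2u_2^2+2$ is at least $1$, and by Motzkin's Newton polytope argument it is not a sum of squares. Let $\gamma$ be the barycenter of the simplex $\operatorname{conv}(0,e_1,\dots,e_n)$, and put
$$F_0(u)=\varepsilon_1\sum_{v\in\{0,e_1,\dots,e_n\}}\bigl(e^{\langle v,u\rangle/8}-e^{\langle\gamma,u\rangle/8}\bigr)^8 .$$
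This function is positive for $u\ne0$, and its Taylor series begins with a positive definite form $Q_0$ of degree eight. Fix $\varepsilon_1>0$ so small that all coefficients of $F_0$ lie in $(-1,1)$, and that $P+Q_0$ lies outside the closed cone of sums of squares of quartics.

Besides the vertices, $F_0$ has $7n+8$ exponents, all interior. Add $J$ interior points that are unisolvent for polynomials of degree at most seven, and further interior points to reach a total of $t$. Give all added points the coefficient zero.

Let $\rho=(\log d)^{-6}$ and $F(u)=\varepsilon_1+f(e^{u_1/(2d)},\dots,e^{u_n/(2d)})$. For a small fixed $\varepsilon_2>0$, consider the following event:

- all $\alpha_j$ are even, and the points $\alpha_j/(2d)$ are within $\varepsilon_2$ of the $t$ chosen points;
- the coefficients outside the unisolvent set are within $\varepsilon_2$ of those of $F_0$;
- the Taylor polynomial of degree seven of $F$ is coefficientwise within $\rho^9$ of $\rho^8P(u/\rho)$.

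The $J$ remaining coefficients determine that Taylor polynomial through an affine bijection whose linear part is uniformly bounded, as is its inverse. So the event has probability at least $c\rho^{9J}$, and on it these $J$ coefficients are $O(\varepsilon_2+\rho^2)$. For $|u|\le1$ and large $d$,
$$F(u)=\rho^8P(u/\rho)+Q(u)+O(\rho^9+|u|^9), \tag{17}$$
where $Q=Q_0+O(\varepsilon_2)$ is a form of degree eight.

By (17), $F\ge\rho^8/2$ on a fixed small ball. Outside a fixed large ball the vertex terms dominate, and between the two balls $F$ is close to $F_0>0$. Hence $f+\varepsilon_1$ is positive, and it is $K$-regular with $r=0$ and $K=O(\rho^{-8})=O((\log d)^{48})$. Its Newton polytope has width $2d$. Both assertions follow once we show that $f+\varepsilon_1$ is not a sum of squares.

We first note a univariate estimate. If a complex polynomial $p$ satisfies $|p(x)|\le\max(1,|x|)^d$ on $\mathbb R$, then for $0<|b|\le1/2$ the Poisson inequality gives
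$$\log|p(a+ib)|\le\frac d\pi\int\frac{|b|\log^+|x|}{(x-a)^2+b^2}\,dx\le d|a-1|+Cd|b|\log\frac1{|b|}.$$
Here we used $\log^+|x|\le|a-1|+\log(1+|x-a|)$. So $p$ is bounded by a constant on the disc of radius $1/(d\log d)$ about $1$.

Suppose that $f+\varepsilon_1=|g|^2$ for a vector $g$ of real polynomials. Then $|g(x)|\le C\prod_i\max(1,|x_i|)^d$ on $\mathbb R^n$. Apply the estimate, one variable at a time, to the inner products of $g$ with real unit vectors. By Cauchy's estimates, the Taylor coefficients of order $j$ of $G(u)=g(e^{u_1/(2d)},\dots,e^{u_n/(2d)})$ have norm at most $C(\log d)^j$.

On the unit ball, $\rho^{-4}G(\rho u)$ therefore differs from its quartic Taylor polynomial by $O(\rho\log^5d)=o(1)$. By (17), $P+Q$ is within $o(1)$ of a sum of squares of quartics. For small $\varepsilon_2$ and large $d$, this contradicts the choice of $\varepsilon_1$. ∎

The lower bound on the support rests on the midpoint condition of Choi, Lam and Reznick [7], which also drives the deletion method of [11].

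**Proposition 5.2.** *With probability $1-O(d^{-1/2})$, the polynomial (2) has the following property. If some term of $f$ is not a square, then every sum of squares representation of $f-\zeta$, for every $\zeta\in\mathbb R$, uses more than $\log d/(4(n+t))$ distinct monomials.*

*Proof:* Outside an event of probability $O(1/d)$, all exponents are distinct and nonzero. Let $\mathcal G$ be the set of exponents that occur in a representation, and suppose that $|\mathcal G|\le s=\log d/(4(n+t))$.

Call $\gamma\in\mathcal G$ *terminal* if $x^{2\gamma}$ has a positive coefficient in $f-\zeta$. Every other $\gamma\in\mathcal G$ is the midpoint of two distinct points of $\mathcal G$, since otherwise that coefficient would be a nonzero sum of squares of real numbers. Fix such a pair for each nonterminal point, and let a random walk move to either member with probability $1/2$.

No nonempty set of nonterminal points is closed under the walk, as an extreme point of the set shows. So the walk reaches a terminal point, and its mean terminal position is its starting point. The absorption probabilities solve a nonsingular integer system whose rows have $\ell_1$-norm at most four. They therefore have a common denominator $Q\le4^s$.

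Let $c_jx^{\alpha_j}$ be a term that is not a square. Then $\alpha_j\in\mathcal G+\mathcal G$, and $\alpha_j$ is not twice a terminal point. Hence
$$2Q\alpha_j=\sum_vm_vv,\qquad m_v\in\mathbb Z_+,\qquad\sum_vm_v=2Q,$$
where $v$ ranges over $0$ and the other exponents of $f$. There are at most $t(3\cdot4^s)^{n+t}=O(d^{1/2})$ such relations. Each determines $\alpha_j$ from the other exponents, so each has probability at most $1/(2d)$. ∎

## 6 Concluding remarks

For the random polynomials (2) with $n$ and $t$ fixed, the relaxation (1) is exact with probability tending to one. At any fixed confidence level, $O(\log d)$ monomials suffice, and this order is optimal unless all terms are squares. The support of [11] contains every monomial that any representation can use, and in this case it has order $d^n$. Our support is smaller because it has to carry only one representation, for most choices of the coefficients.

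The results are asymptotic, and the degrees required by the proof are far beyond present computation. Proposition 5.1 shows that an exponential dependence of the width on a power of $K$ is unavoidable, but we have not determined the best power. The theorems do not cover nonvertex exponents on the boundary of the Newton polytope, or problems with constraints.

## References

[1] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers", *Mathematische Annalen*, **296** (1993) 625–635.

[2] O. Bastani, C. J. Hillar, D. Popov and J. M. Rojas, "Randomization, sums of squares, and faster real root counting for tetranomials and beyond", arXiv:1101.2642.

[3] G. Blekherman, "There are significantly more nonnegative polynomials than sums of squares", *Israel Journal of Mathematics*, **153** (2006) 355–380.

[4] G. Blekherman, G. G. Smith and M. Velasco, "Sums of squares and varieties of minimal degree", *Journal of the American Mathematical Society*, **29** (2016) 893–913.

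[5] M. Bodirsky, M. Kummer and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields", arXiv:2206.06312.

[6] J. Bolte, A. Daniilidis and A. S. Lewis, "Generic optimality conditions for semialgebraic convex programs", *Mathematics of Operations Research*, **36** (2011) 55–70.

[7] M. D. Choi, T. Y. Lam and B. Reznick, "Sums of squares of real polynomials", *Proceedings of Symposia in Pure Mathematics*, **58** 2 (1995) 103–126.

[8] A. A. Ergür, "Multihomogenous nonnegative polynomials and sums of squares", arXiv:1601.04623.

[9] S. Iliman and T. de Wolff, "Amoebas, nonnegative polynomials and sums of squares supported on circuits", *Research in the Mathematical Sciences*, **3** (2016) Paper 9.

[10] I. Klep, V. Magron and M. Schötz, "The effective Lasserre's perturbative Positivstellensatz", arXiv:2603.13954.

[11] M. Kojima, S. Kim and H. Waki, "Sparsity in sums of squares of polynomials", *Mathematical Programming*, **103** (2005) 45–62.

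[12] J. B. Lasserre, "A sum of squares approximation of nonnegative polynomials", *SIAM Journal on Optimization*, **16** (2006) 751–765.

[13] D. S. Lubinsky, "A survey of weighted polynomial approximation with exponential weights", *Surveys in Approximation Theory*, **3** (2007) 1–105.

[14] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, "Matching is as easy as matrix inversion", *Combinatorica*, **7** (1987) 105–113.

[15] J. Nie, "Optimality conditions and finite convergence of Lasserre's hierarchy", *Mathematical Programming*, **146** (2014) 97–121.

[16] P. A. Parrilo and B. Sturmfels, "Minimizing polynomial functions", *DIMACS Series in Discrete Mathematics and Theoretical Computer Science*, **60** (2003) 83–99.

[17] I. Pólik and T. Terlaky, "A survey of the S-lemma", *SIAM Review*, **49** (2007) 371–418.

[18] V. Powers and B. Reznick, "A note on mediated simplices", arXiv:1909.11008.

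[19] B. Reznick, "Extremal psd forms with few terms", *Duke Mathematical Journal*, **45** (1978) 363–374.

[20] B. Reznick, "Forms derived from the arithmetic-geometric inequality", *Mathematische Annalen*, **283** (1989) 431–464.

[21] J. M. Rojas and S. Sethuraman, "Refined asymptotics for multigraded sums of squares", arXiv:0901.3786.

[22] C. Scheiderer, "Sums of squares of regular functions on real algebraic varieties", *Transactions of the American Mathematical Society*, **352** (2000) 1039–1069.

[23] C. Scheiderer, "Sums of squares on real algebraic surfaces", *Manuscripta Mathematica*, **119** (2006) 395–410.

[24] J. Wang and V. Magron, "A second order cone characterization for sums of nonnegative circuits", arXiv:1906.06179.
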